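# The Worst-Case Complexity of Conjugate Direction Methods Without Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider methods which minimize a smooth strongly convex function with condition number $\kappa$ along directions orthogonal to the last $m$ differences of gradients, without restarts. Suppose that the directions lie in the span of the gradients, the line searches are exact, and there are more than $m$ variables. For every fixed $\kappa>1$ and all large $m$, the worst-case number of iterations of every such method contains the factor $\big((\kappa+1)/(2\sqrt\kappa)\big)^m$. The projection method attains this bound up to a factor polynomial in $m$. The accelerated algorithm of Best and Ritter, started with the identity matrix, can need exponentially many iterations in the number of variables to halve the error, whatever mixture of steps is prescribed. The examples are infinitely differentiable, but no bound is placed on their third derivatives. If the difference with the largest multiplier is discarded instead of the oldest one, then with exact line searches and an orthogonal initial matrix the iteration bound is polynomial and the convergence is $n$-step superlinear.

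**1. Introduction.** In [1] Best and Ritter study minimization methods in which each regular search direction is orthogonal to as many recent differences of gradients as the active constraints allow. The oldest difference is discarded when a new one arrives, and accelerating steps may be inserted according to any policy. Conjugacy conditions of this form go back to Hestenes and Stiefel [6] and Zoutendijk [15]; see also Ritter [11], [12]. The rates proved in [1] are superlinear but asymptotic. They do not say how many iterations are needed to reduce the error by a given factor.

Several negative results are known for related methods. An improperly started conjugate gradient method may converge only linearly on a quadratic [3]. Nonlinear conjugate gradient methods need not improve on steepest descent for strongly convex functions [9], and can be worse [4]. Cyclic coordinate descent can lose a factor of order $n^2$ against its randomized version [13]. Knyazev and Lashuk [7] show that a variable preconditioner can slow the conjugate gradient method to the rate of steepest descent. They choose a vector adversarially in a circular cone at each step, and we borrow this idea. We also use the technique of prescribing the iterates first and finding the function afterwards [10], [5], [8], together with the interpolation theorem of [14]. We know of no earlier lower bound for strongly convex functions which grows exponentially with the number of conjugacy conditions.

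This paper determines that growth. Let $\omega=2\sqrt\kappa/(\kappa+1)$. Consider methods with exact line searches whose directions lie in the span of the gradients and are orthogonal to the last $m$ differences. For fixed $\kappa>1$, large $m<n$ and small $\tau$, the best of them needs

$$\omega^{-m}\log(1/\tau)$$

iterations in the worst case to reduce the error by the factor $\tau$, up to a factor polynomial in $m$ (Theorems 1 and 2). For $\kappa=4$, $n=100$ and $m=99$ the lower bound exceeds $6\cdot10^{10}\log(c/\tau)$, where $c$ is a constant. Steepest descent removes at least a quarter of the error of the same function at every step.

Accelerating steps do not remove the exponential behavior of the algorithm of [1] (Theorem 3). Its cause is the rule of discarding the oldest difference. A different rule keeps $n-1$ orthogonality conditions at every step and has a polynomial bound (Theorem 4).

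All results assume exact arithmetic. The lower bounds concern unconstrained problems and do not apply to methods which restart periodically with a steepest descent step. The function depends on the number of iterations considered, and its third derivatives are not controlled. Thus there is no conflict with the asymptotic results of [1].

**2. Notation, Formulation of the Problem.** A prime denotes transposition, and $e_1,\dots,e_n$ are the coordinate vectors of $E^n$. Fix $\kappa>1$ and define $\theta\in(0,\pi/2)$ and $\omega$ by

$$\sin\theta=\frac{\kappa-1}{\kappa+1},\qquad \omega=\cos\theta=\frac{2\sqrt\kappa}{\kappa+1}.$$

*Assumption* I. $F$ has a continuous Hessian $G(x)$ on $E^n$, and for some $\mu>0$ the eigenvalues of every $G(x)$ lie between $\mu$ and $\eta=\kappa\mu$.

Let $z$ be the minimizer of $F$. For a sequence $\{x_j\}$ we write

$$g_j=\nabla F(x_j),\qquad y_j=g_j-g_{j+1},\qquad \Delta_j=F(x_j)-F(z).$$

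We use three standard consequences of Assumption I. First, $\|g_j\|^2\ge2\mu\Delta_j$. Second, an exact line search from $x_j$ along a unit vector $s$ lowers $F$ by at least $(g_j's)^2/(2\eta)$. Third, with $s=x_j-x_{j+1}$ we have $(y_j-\mu s)'(\eta s-y_j)\ge0$, and hence

$$y_j's\ge\omega\|y_j\|\,\|s\|.\tag{1}$$

A *method with memory $m$* obtains $x_{j+1}$ by minimizing $F$ on the line through $x_j$ parallel to a unit vector $s_j$ such that

$$s_j\in\operatorname{span}\{g_0,\dots,g_j\},\qquad g_j's_j\ne0,\qquad y_i's_j=0\quad\text{for }\max\{0,j-m\}\le i<j.\tag{2}$$

Any rule may be used to select $s_j$. If (2) has no solution, then $x_{j+1}=x_j$. The *projection method* takes $s_j=p_j/\|p_j\|$, where $p_j$ is the component of $g_j$ orthogonal to the differences in (2).

The *cyclic scheme* uses a set $J$ of iteration indices, a constant $0<\delta<\frac12$, and nonsingular $n\times n$ matrices $D_j$. Let $c_1,\dots,c_n$ be the columns of $D_j^{-1}$ and put $v_i=c_i'g_j/\|c_i\|$.

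(i) For $j\in J$ it takes a *regular step* $x_{j+1}=x_j-\sigma_jc_rv_r$, where $r$ is the index of the oldest row. This row is then replaced by $y_j'/\|x_j-x_{j+1}\|$. The initial rows are replaced in the order $1,\dots,n$.

(ii) For $j\notin J$ it takes an *accelerating step* $x_{j+1}=x_j-\sigma_j\sum_ic_iv_i$, and $D_{j+1}=D_j$.

The *Armijo stepsize* is the first of $1,\frac12,\frac14,\dots$ for which

$$h_j=\frac{F(x_j)-F(x_{j+1})}{g_j'(x_j-x_{j+1})}\ge\delta .$$

It is used in all accelerating steps. The regular steps use either the Armijo stepsize or, as in Theorem 5 of [1], the optimal one. A regular direction is orthogonal to the $n-1$ newest rows. The signs of the rows have no effect on the iterates and will be ignored.

*Remark* 1. Without constraints, the algorithm of [1] is the cyclic scheme together with a safeguard. (We break ties in age as in (i), and take the set $J_1$ of safeguarded iterations to be empty initially.) The safeguard is not invoked if

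$$|v_r|>\beta\max_i v_i^2\quad\text{and}\quad\max_i|v_i|<\gamma,$$

where $\beta,\gamma>0$ are parameters. Replacing $F(x)$ by $\lambda^2F(x/\lambda)$ and $x_0$ by $\lambda x_0$ multiplies all $x_j$ and $v_i$ by $\lambda$. It leaves $\mu$, $\eta$, $D_j$, $\sigma_j$ and $\Delta_j/\Delta_0$ unchanged. Hence any finite run of the cyclic scheme with $v_r\ne0$ in all regular steps becomes a run of the algorithm of [1] when $\lambda$ is small. It therefore suffices to construct such runs.

**3. General Description of the Construction.** In Sections 3 and 4, and in the proofs of the lower bounds, we normalize

$$\mu=\frac1{1+\sin\theta},\qquad\eta=\frac1{1-\sin\theta},\qquad\text{so that}\quad(1-\mu)(\eta-1)=\tan^2\theta .$$

On a large scale the method will see the function $Q(x)=\frac12\|x\|^2$. If a unit direction $s$ is almost orthogonal to the gradient, the step is very short. On so short a segment the Hessian can be changed without disturbing the other iterates, and the new row can be tilted away from $s$ by any angle less than $\theta$. Since rows are normalized, this row restricts later directions as much as any other.

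In the limit the step has length zero. Accordingly, a *model run* is a finite sequence of points $\bar x_j\ne0$ and matrices $\bar D_j$ obtained by applying the cyclic scheme to $Q$, with the following amendment. A regular step whose unit direction $\bar s_j$ is orthogonal to $\bar x_j$ is called *null*. In a null step $\bar x_{j+1}=\bar x_j$, and the new row may be any vector

$$\bar d_j=\bar s_j+u,\qquad u'\bar s_j=0,\qquad\|u\|<\tan\theta.\tag{3}$$

In the other regular steps the new row is $\bar d_j=\bar s_j$. In both cases $\bar d_j'\bar s_j=1$, so the matrices remain nonsingular.

The freedom in (3) is used as follows. Fix $0<\varphi<\theta$. Suppose that $k<n$ consecutive regular steps are null, and that their directions $s_1,\dots,s_k$ are orthogonal to a unit vector $w$. Put $w_0=w$, choose the rows

$$d_i=s_i+\tan\varphi\,\frac{w_{i-1}}{\|w_{i-1}\|},$$

and let $w_i$ be the component of $w_{i-1}$ orthogonal to $d_i$. We call this a *chain for $w$*. Since $s_i$ is orthogonal to $w,d_1,\dots,d_{i-1}$, it is orthogonal to $w_{i-1}$, and (3) holds. By induction:

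(C1) The rows $d_i$ are mutually orthogonal, and $d_i\in\operatorname{span}\{w,s_1,\dots,s_i\}$.

(C2) $w_i$ is the component of $w$ orthogonal to $d_1,\dots,d_i$, and $\|w_i\|=\cos^i\varphi$.

If $w$ is the direction of the gradient, every direction orthogonal to a long chain is nearly useless. We shall complete a new chain each time before the old one is discarded.

**4. Detailed Description of the Construction.** In this section we show that every model run is a limit of true runs. For two triples $(x,g,f)$ and $(\tilde x,\tilde g,\tilde f)$ in $E^n\times E^n\times E^1$ put

$$s=x-\tilde x,\qquad y=g-\tilde g,\qquad\rho=f-\tilde f-\tfrac12(g+\tilde g)'s .$$

We call the triples *compatible* if

$$2(\eta-\mu)|\rho|<(y-\mu s)'(\eta s-y).\tag{4}$$

The triples $(x,x,Q(x))$ at distinct points are compatible.

LEMMA 1. *For finitely many pairwise compatible triples there is an infinitely differentiable $F$ satisfying Assumption* I *such that $F(x)=f$ and $\nabla F(x)=g$ for each of them.*

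*Proof.* Theorem 4 of [14] states, after rearrangement, that a finite set of triples is interpolated by a $\mu$-strongly convex function with $\eta$-Lipschitz gradient if and only if (4) holds with $\le$ for all pairs. Since our inequalities are strict, we may apply it with slightly larger $\mu$ and slightly smaller $\eta$. Mollifying the interpolant preserves these bounds and changes its values and gradients at the given points arbitrarily little. We correct the changes by adding affine functions multiplied by fixed cutoff functions with disjoint supports. The Hessians of the corrections are arbitrarily small. ∎

A *perturbation* of a model run consists of $x_j,g_j,D_j$ which depend on a small $\epsilon>0$, tend to $\bar x_j,\bar x_j,\bar D_j$ as $\epsilon\to0$, and have the following properties.

(P1) In a regular step let $s_j\to\bar s_j$ be the unit direction determined by $D_j$, let $d_j$ be the new row, and put $a_j=g_j's_j$. Then

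$$a_j\ne0,\qquad d_j's_j=1,\qquad x_{j+1}=x_j-t_js_j,\qquad g_{j+1}=g_j-t_jd_j .$$

Here $t_j=a_j$ for the optimal stepsize, and $t_j=\sigma_j\|c_r\|a_j$ for the Armijo stepsize. In an accelerating step $x_{j+1}$ and $D_{j+1}$ are given by (ii).

(P2) In a step which is not null, the Armijo stepsize is that of the model run. In a null step it is the one which the Armijo rule selects when $F(x_j-ts_j)-F(x_j)$ is replaced by $-a_jt+t^2/2$.

(P3) If steps $j$ and $j+1$ are both null, then $a_{j+1}/a_j\to0$.

LEMMA 2. (a) *If step $k$ of a model run is not null, then every perturbation of the preceding steps extends to the whole run.*

(b) *Every model run has a perturbation with $D_0=\bar D_0$.*

*Proof.* We use the following fact. If the data of a linear system converge and the limiting equations are linearly independent, then every solution of the limiting system is a limit of solutions.

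The directions of $n$ or fewer consecutive regular steps are linearly independent, because the matrix $(\bar d_l'\bar s_h)$ is triangular with unit diagonal. Suppose step $k$ is followed by exactly $r\ge0$ null steps. Since $\bar x_{k+1}\neq0$, we have $r\le n-1$. For (a) it suffices to extend the perturbation over these $r+1$ steps. For $1\le i\le r$ we take $d_{k+i}$ to be the multiple of $\bar d_{k+i}$ with $d_{k+i}'s_{k+i}=1$.

*Case* 1. Step $k$ is an accelerating step. Then $s_{k+1},\dots,s_{k+r}$ are determined and converge to the model directions. Choose $g_{k+1}\to\bar x_{k+1}$ such that $s_{k+i}'g_{k+1}=\epsilon^i$ for $1\le i\le r$. Since $s_{k+i}$ is orthogonal to $d_{k+1},\dots,d_{k+i-1}$, (P1) gives $a_{k+i}=\epsilon^i$.

*Case* 2. Step $k$ is regular. Now $s_{k+i}$ must be orthogonal to the row $d_k$, which is still to be chosen, and to $n-2$ known vectors. These are $\bar d_{k+1},\dots,\bar d_{k+i-1}$ and the rows of $D_k$ which survive step $k+i$.

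In the model run $\bar x_k-\bar x_{k+1}$ is parallel to $\bar d_k$, so $\bar x_k$ is orthogonal to $\bar s_{k+1},\dots,\bar s_{k+r}$. We claim that $\bar x_k$ is not a combination of the limits of the $n-2$ known vectors. If it were, multiplication by $\bar s_{k+i-1},\dots,\bar s_{k+1}$ in turn would show that the coefficients of $\bar d_{k+i-1},\dots,\bar d_{k+1}$ vanish. Multiplication by $\bar s_k$ would then show that step $k$ is null.

Hence there are vectors $s\to\bar s_{k+i}$ which are orthogonal to the known vectors and satisfy $s'g_k=\epsilon^i$. Put $s_{k+i}=s/\|s\|$. Then choose $d_k\to\bar d_k$ such that

$$d_k's_k=1,\qquad d_k's_{k+i}=0\quad(1\le i\le r).$$

The $s_{k+i}$ are now the directions determined by the matrices, and (P1) gives $a_{k+i}=s_{k+i}'g_k=\epsilon^i(1+o(1))$.

In both cases (P3) holds, and the new data converge to those of the model run. This proves (a). For (b), put $x_0=\bar x_0$, treat the initial null steps as in Case 1, and apply (a). ∎

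LEMMA 3. *Let a perturbation of a model run be given. Let $T$ be a finite set of pairwise compatible triples which contains $(x,x,Q(x))$ for $x=0$, for each $\bar x_j$, and for each Armijo trial point of the model run. For small $\epsilon$ there is an infinitely differentiable $F$ satisfying Assumption* I *such that*

(a) *the cyclic scheme for $F$, started with $x_0$ and $D_0$, generates the $x_j$, $g_j$ and $D_j$ of the perturbation;*

(b) *$F$ interpolates the triples of $T$ other than those at the $\bar x_j$;*

(c) *$\Delta_j\to Q(\bar x_j)$ as $\epsilon\to0$.*

*Proof.* Put $f_0=Q(\bar x_0)$. If step $j$ is not null, let $\bar h_j$ be its Armijo quotient in the model run and put

$$f_{j+1}=f_j-\bar h_j\,g_j'(x_j-x_{j+1}).$$

If step $j$ is null, consider the triples

$$\big(x_j-ts_j,\;\;g_j-td_j,\;\;f_j-a_jt+t^2/2\big).\tag{5}$$

The one with $t=t_j$ defines $f_{j+1}$. Those with $t=0$ or with $t$ a rejected trial step are said to *belong to step $j$*. We interpolate all $(x_j,g_j,f_j)$, all triples belonging to null steps, and the triples in (b).

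Each of these triples converges to a member of $T$. Two triples with different limits are therefore compatible for small $\epsilon$. Since $Q$ decreases strictly in every step which is not null, two triples with the same limit come from one string of consecutive null steps. Let $j$ be the first step to which one of the two belongs.

The quantities $s,y,\rho$ do not change when an affine function is subtracted from the data. We may thus assume that $g_{j+1}=0$ and $f_{j+1}=0$. The triples (5) then have the form $(x_{j+1}+\lambda s_j,\lambda d_j,\lambda^2/2)$. The number of trial steps is bounded, so the values of $\lambda$ belonging to step $j$, and their differences, are of exact order $|a_j|$.

For any two triples (5) of the same step we have $\rho=0$. Together with (P3), this shows that all later triples of the string have the form $(x_{j+1}+o(a_j),\,o(a_j),\,o(a_j^2))$. For our pair it follows that

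$$s=\lambda\big(\bar s_j+o(1)\big),\qquad y=\lambda\big(\bar d_j+o(1)\big),\qquad\rho=o(\lambda^2)$$

with some $\lambda\ne0$. By (3),

$$(\bar d_j-\mu\bar s_j)'(\eta\bar s_j-\bar d_j)=\tan^2\theta-\|u\|^2>0,$$

so (4) holds for small $\epsilon$. Lemma 1 now gives $F$. It satisfies (b), and (c) follows because $z=0$ and $F(z)=0$.

It remains to check the stepsizes. If $t_j=a_j$, then $g_{j+1}'s_j=0$ and the step is optimal. In a null Armijo step, $F$ has the values (5) at all trial points. In any other Armijo step the intended stepsize has quotient $\bar h_j\ge\delta$. At the earlier trial points $F$ converges to the model values, because of the interpolation conditions and the uniform bound on its Hessian. These points are therefore still rejected for small $\epsilon$. ∎

**5. Worst-Case Rate of Convergence.** The lower bound requires

$$9\,\omega^{m-3}\le(1-\omega^2)^3.\tag{6}$$

For fixed $\kappa$ this holds for all large $m$. It implies $m\ge4$.

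LEMMA 4. *Let $n=m+1$, let* (6) *hold, and let all steps be regular. Let $q\in\{1,2\}$. Suppose the unit vector $\bar x_0$ lies in the span of the $q$ newest rows of $\bar D_0$ and is orthogonal to the $q-1$ newest. Then there are model runs of arbitrary length with*

$$\|\bar x_j\|^2\ge(1-\omega^{m-3})^{2j/m}.$$

*They begin with exactly $m+1-q$ null steps. Each row created in these steps, except the last, lies in the span of $\bar x_0$ and the directions used so far.*

*Proof.* Put $P=\lfloor m/2\rfloor\ge2$ and $\psi=\theta/2$. Choose $\varphi<\theta$ so close to $\theta$ that

$$\cos^{2P-2}\varphi\,\cos^2\psi<\omega^{m-3},\qquad\tan^2\psi+\frac{4\cos^{2P-2}\varphi}{\sin^2\varphi\,\sin^2\theta}<\tan^2\theta.\tag{7}$$

This is possible because both inequalities hold for $\varphi=\theta$. Indeed $2P-2\ge m-3$, and by (6) the second left-hand side is then at most $\frac14\tan^2\theta+\frac49\sin^2\theta$.

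We omit the bars and build the run in cycles. At the start of each cycle the following condition holds for some $q$ with $1\le q\le P+1$.

(S) The current point $x$ lies in the span $W$ of the $q$ newest rows. Its distance from the span $V$ of the $q-1$ newest rows is at least $\|x\|\sin\varphi$.

This is true initially. To describe one cycle we may assume $\|x\|=1$. Put $r=m+1-q$, so that $r\ge m/2\ge P$. The next $r$ directions $s_1,\dots,s_r$ are orthogonal to $W$, so these steps are null. In the first $r-P$ of them we take $d_i=s_i$. In the next $P-1$ we build a chain for $x$. Let $w$ be the component of $x$ orthogonal to this chain. Then $\|w\|=\cos^{P-1}\varphi$, and $w$ is orthogonal to $d_1,\dots,d_{r-1}$ and to $s_r$.

Let $L$ be the orthogonal complement of $V$ and $d_1,\dots,d_{r-1}$. It is a plane containing $s_r$. We show that $w$ is close to $L$. By (S) there is a $\xi\in W$ with

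$$\xi'x=0,\qquad x+\xi\perp V,\qquad\|\xi\|\le1/\sin\varphi .$$

(Take for $x+\xi$ a multiple of the component of $x$ orthogonal to $V$.) The vectors $w,d_1,\dots,d_{r-1}$ lie in $\operatorname{span}\{x,s_1,\dots,s_{r-1}\}$. Hence they are orthogonal to $\xi$, and the projection of $w$ on $W$ is $(w'x)x=\|w\|^2x$. It follows that $w+\|w\|^2\xi\in L$. The tangent of the angle between $w$ and $L$ is therefore at most $\|w\|/\sin\varphi$, and we can write

$$w=\lambda(u+v),\qquad u\in L,\quad\|u\|=1,\quad v\perp L,\quad0<\lambda\le\|w\|,\quad\|v\|\le\frac{\|w\|}{\sin\varphi}.$$

Since $w$ and $v$ are orthogonal to $s_r$, so is $u$. Define

$$d_r=s_r+u\tan\psi+\frac{2v}{\sin\theta},\qquad s=u\cos\psi-s_r\sin\psi .$$

By (7), $d_r$ satisfies (3). The unit vector $s$ lies in $L$ and is orthogonal to $d_r$,so it is the next direction. Direct substitution gives

$$w=\lambda\cos\psi\,(s+d_r\sin\psi).\tag{8}$$

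In particular $x's=w's=\lambda\cos\psi>0$, so step $r+1$ is not null. Its new row is $s$, and by (7) its end point $x^+=x-ts$ satisfies

$$1\ge\|x^+\|^2\ge1-(x's)^2\ge1-\omega^{m-3}.$$

This step ends the cycle. We verify (S) for $x^+$ with $q=P+1$. The $P+1$ newest rows are those of the chain, $d_r$ and $s$. By (8) their span contains $x^+$. The first row $d$ of the chain is orthogonal to the other rows of the chain, to $w$ and to $s$. By (8) it is also orthogonal to $d_r$. Hence the distance of $x^+$ from the span of the $P$ newest rows is at least

$$|d'x^+|/\|d\|=|d'x|/\|d\|=\sin\varphi .$$

Every cycle has more than $m/2$ steps, and the lemma follows. ∎

THEOREM 1. *Let* (6) *hold and let $N$ be a positive integer.*

(a) *There is a $c>0$, depending only on $\kappa$, with the following property. For every $n>m$ there are an infinitely differentiable $F$ satisfying Assumption* I *and a point $x_0\ne z$ such that every method with memory $m$ satisfies*

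$$\Delta_j\ge c\,(1-\omega^{m-3})^{2j/m}\Delta_0\qquad(0\le j\le N).$$

(b) *Let $n=m+1$. Consider the algorithm of* [1] *with any nonsingular $D_0$, with regular steps only, and with Armijo or optimal stepsizes. Then there are $F$ and $x_0$ of the same kind for which the inequality holds with $c=\frac12$.*

*Proof.* For (b), take $\bar x_0$ parallel to the newest row of $D_0$. Apply Lemma 4 with $q=1$, Lemmas 2 and 3, and Remark 1.

For (a) we may assume $n=m+1$. Further variables can be started at zero and given the objective $Q$; by (2) they remain zero. With a constant $R\ge1$, prescribe

$$x_1=g_1=e_1+Re_2,\qquad g_0=Re_2-R^2e_1,\qquad x_0=x_1+g_0,$$

$$x_2=e_1,\qquad g_2=e_1+\epsilon e_3 .$$

Then $g_1'g_0=0$, $y_0$ is parallel to $e_1$, and $g_2'e_2=0$. For a convex function with these gradients, (2) therefore forces the first two iterates to be $x_1$ and $x_2$.

We have $\|x_0\|=1+R^2$. Compare $(x_0,g_0,Q(x_0))$ with $(x,x,Q(x))$, where $\|x\|\le2R$. Here $y=s-x_1$ and $\rho=\frac12x_1's$. The left-hand side of (4) is $O(R^3)$ and the right-hand side is $R^4\tan^2\theta+O(R^3)$, with constants depending only on $\kappa$. Fix $R=R(\kappa)$ so that all these pairs are compatible.

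Take a sufficiently long model run from Lemma 4, numbered from $j=2$, with $q=2$ and $\bar x_2=e_1$. Its initial rows, from oldest to newest, are

$$e_3,\dots,e_n,\;e_1,\;e_2 .$$

Steps $2,\dots,m$ are null, and step $m+1$ is not. By induction $\bar s_j=e_{j+1}$ and $\bar d_j\in\operatorname{span}\{e_1,\dots,e_{j+1}\}$ for $2\le j<m$.

We perturb these null steps explicitly. In $D_2$ replace the row $e_2$ by $y_1/R=e_2-(\epsilon/R)e_3$. Then $a_2=\epsilon(1+o(1))$. For $2\le j<m$ take $d_j$ parallel to $\bar d_j+\epsilon e_{j+2}$, and take $d_m$ parallel to $\bar d_m$, in each case with $d_j's_j=1$. Then (P1) gives

$$g_j\in\operatorname{span}\{e_1,\dots,e_{j+1}\}\qquad(2\le j\le m).\tag{9}$$

For $2\le j<m$ the direction $s_{j+1}$ is parallel to $e_{j+2}-(d_j'e_{j+2})s_j$. Consequently

$$a_{j+1}=s_{j+1}'g_j=-\epsilon\,a_j(1+o(1)),$$

and (P3) holds. Extend the perturbation by Lemma 2(a). Apply Lemma 3, including $(x_0,g_0,Q(x_0))$ and $(x_1,x_1,Q(x_1))$ in $T$.

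For $2\le j\le m$, (9) shows that a solution of (2) is orthogonal to the rows $e_{j+2},\dots,e_n$ as well as to $y_0,\dots,y_{j-1}$. It can therefore only be $\pm s_j$. Conversely $s_j$ solves (2), because $a_j\ne0$ implies that $g_j,y_0,\dots,y_{j-1}$ span the space in (9). For $j>m$ the orthogonality conditions alone determine $\pm s_j$. Thus every method with memory $m$ generates our sequence. Lemmas 3(c) and 4 give the inequality for small $\epsilon$, with $c=\frac12(1+R^2)^{-2}$. ∎

The next theorem shows that the base $\omega^{-1}$ is exact. A direct determinant estimate would only lead to $\omega^{-2m}$. The point of the proof is that a stalled method produces two small singular values in one matrix.

THEOREM 2. *Let Assumption* I *hold. For all $n$, all $m\ge1$ and all $j\ge0$, the projection method with memory $m$ satisfies*

$$\Delta_{j+2m+1}\le\Big(1+\frac{\omega^{m+3}}{30\,\kappa\,(m+1)^5}\Big)^{-1}\Delta_j .$$

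*Proof.* Let $a=\max\|p_k\|$ and $\Gamma=\min\|g_k\|$, both taken over $j\le k\le j+2m$. Then

$$\Delta_j-\Delta_{j+2m+1}\ge\frac{a^2}{2\eta},\qquad\Gamma^2\ge2\mu\Delta_{j+2m+1}.$$

It suffices to prove

$$a^2\ge\frac{\omega^{m+3}}{30(m+1)^5}\,\Gamma^2 .\tag{10}$$

We may assume $\Gamma>0$ and $a\le\Gamma/2$. Below, the indices $l$ and $h$ run only over steps which move the iterate.

Since the line searches are exact, $s_l'y_l=\|p_l\|$. By (1), $\|y_l\|\le a/\omega$ for $j\le l\le j+2m$. Put $d_l=y_l/\|y_l\|$. For $j+m\le k\le j+2m$ write

$$g_k-p_k=\sum_{l=k-m}^{k-1}\lambda^k_ld_l .$$

Then

$$\max_l|\lambda_l^k|\ge\frac\Gamma{2m}.\tag{11}$$

Because $s_h'g_{h+1}=0$, we also have

$$|s_h'(g_k-p_k)|\le\frac{(m+1)a}\omega\qquad\text{for }\max\{j,k-m-1\}\le h<k.\tag{12}$$

Let $i$ attain the maximum in (11) for $k=j+m$. Let $M$ be the matrix with entries $d_l's_h$, where $i\le l,h\le i+m$. By (2) its entries vanish for $l<h$, and by (1) its diagonal entries are at least $\omega$. On the same index set define

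$$u_l=\begin{cases}\lambda_l^{j+m},&l<j+m,\\0,&l\ge j+m,\end{cases}\qquad v_l=\begin{cases}0,&l=i,\\\lambda_l^{i+m+1},&l>i.\end{cases}$$

The components of $v'M$ are bounded by (12). The same is true of $u'M$. Indeed, its components with $h\ge j+m$ vanish. The others equal $s_h'(g_{j+m}-p_{j+m})$, because the omitted $d_l$ with $j\le l<i$ are orthogonal to $s_h$.

By (11), the parallelogram spanned by $u$ and $v$ has area at least $|u_i|\,\|v\|\ge\Gamma^2/(4m^2)$. Its image under $M'$ has area at most $(m+1)^3a^2/\omega^2$. The product $\chi$ of the two smallest singular values of $M$ therefore satisfies

$$\chi\le\frac{4(m+1)^5a^2}{\omega^2\Gamma^2}.$$

Let $\nu\le m+1$ be the order of $M$. Since $M$ is a product of two matrices of Frobenius norm $\sqrt\nu$, its singular values have sum at most $\nu$. The product of the largest $\nu-2$ of them is thus at most $(\nu/(\nu-2))^{\nu-2}<7.5$; for $\nu=2$ it is $1$. Hence $7.5\,\chi\ge\det M\ge\omega^{m+1}$, which gives (10). ∎

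COROLLARY. *Let* (6) *hold, $n>m$, and $0<\tau<c$. Let $N$ be the least integer such that some method with memory $m$ guarantees $\Delta_N\le\tau\Delta_0$ for all $x_0$ and all $F$ satisfying Assumption* I. *Then*

$$\frac m3\,\omega^{3-m}\log\frac c\tau\;\le\;N\;\le\;(2m+1)\Big\lceil60\,\kappa\,(m+1)^5\,\omega^{-m-3}\log\frac1\tau\Big\rceil .$$

*Proof.* Use Theorems 1(a) and 2 with the inequalities $-\log(1-t)\le\frac98t$ for $0\le t\le\frac19$ and $\log(1+t)\ge t/2$ for $0\le t\le1$. ∎

**6. Accelerating Steps.** An accelerating step uses all columns of $D_j^{-1}$, so one chain does not restrain it. We shall keep two complete chains in the matrix at all times after the first $n$ regular steps. Every column is then orthogonal to one of them.

THEOREM 3. *Let $n$ be a multiple of $7$. Consider the algorithm of* [1] *with $D_0=I$, any infinite set $J$ of regular steps, and Armijo or optimal stepsizes in the regular steps. There are an infinitely differentiable $F$ satisfying Assumption* I *and a point $x_0\ne z$ such that*

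$$\Delta_j>\tfrac12\Delta_0\qquad\text{for all }\;j\le\frac{\delta}{4000\,n}\,\omega^{-n/7}.$$

*Proof.* Put $P=n/7$, and choose $\varphi<\theta$ such that $\zeta=\cos^P\varphi\le2\omega^P$. Let $j_0$ be the number of accelerating steps which precede the $n$th regular step, and put $\Lambda=1+16j_0/\delta$. The cyclic scheme for $F$ with $D_0=\Lambda I$ has the same iterates as the scheme for $F/\Lambda$ with $D_0=I$.

By Lemmas 2 and 3 and Remark 1, it suffices to find a model run with $\bar D_0=\Lambda I$ and $\bar x_0=e_n$ in which $\|\bar x_j\|>0.74$ for the stated $j$. We again omit the bars.

*Step* I: *Definition of the run.* Number the regular steps $i=0,1,2,\dots$, and attribute the initial rows $\Lambda e_1,\dots,\Lambda e_n$ to steps $-n,\dots,-1$. Step $i$ replaces the row of step $i-n$. For $b\ge1$, let *block $b$* consist of the steps $(3b-1)P\le i<3bP$.

Outside the blocks the new row is the unit direction itself. These rows, and the rows $\Lambda e_1,\dots,\Lambda e_{n-1}$, are called *plain*. Put $w^0=e_n$. At the first step of block $b$, let $w^b$ be the normalized component of $w^{b-1}$ orthogonal to all plain rows then present. In block $b$ we build a chain for $w^b$.

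We show by induction that this is possible and that:

(A) Every plain row is orthogonal to all other rows present.

(B) Every step of a block is null and replaces a plain row.

(C) The sine of the angle between $w^{b-1}$ and $w^b$ is at most $\zeta$, and $\|w^b-w^{b-1}\|\le2\zeta$.

By (A), the column of $D^{-1}$ belonging to a plain row $d$ is $d/\|d\|^2$, and the other columns are orthogonal to $d$. Hence, once $x'd=0$, no regular or accelerating step changes this while $d$ is present, and the step which replaces $d$ is null. If $\|d\|=1$, then the step which replaces $d$ always ends with $x'd=0$, because the stepsize $1$ is optimal and passes the Armijo test.

Let $i$ belong to a block. Since $n\equiv P\pmod{3P}$, neither $i-n$ nor $i-2n$ belongs to a block or equals $-1$. If $i<2n$, the row to be replaced is parallel to one of $e_1,\dots,e_{n-1}$ and has been orthogonal to $x$ from the start. If $i\ge2n$, step $i-n$ replaced a plain unit row by itself and made $x$ orthogonal to it. This proves (B).

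The directions of block $b$ are thus parallel to plain rows present at its start, and they are orthogonal to $w^b$, as a chain requires. By (C1) the rows of the chain are orthogonal to the remaining plain rows. A new plain row is orthogonal to all other rows by definition. This proves (A).

For $b\le2$ the row $\Lambda e_n$ is still present, so $w^b=e_n$. For larger $b$, consider the plain rows present at the start of block $b$. Those created before block $b-1$ are orthogonal to $w^{b-1}$. The others are orthogonal to the complete chain of block $b-1$. By (A) and (C2), the projection of $w^{b-1}$ on the span of the plain rows has length at most $\zeta<1$. This proves (C).

*Step* II: *Bounds for the columns.* Suppose that step $n-1$ has been taken. The rows then come from $7P$ consecutive regular steps. These steps include two complete blocks and meet at most three blocks. Let $w$ denote the most recently defined $w^b$. Each column $c_i$ is orthogonal to one of the complete chains, so (C2) and (C) give

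$$|w'c_i|\le5\zeta\|c_i\|.\tag{13}$$

This also holds for the column used in step $n-1$. We claim further that

$$\|c_i\|\le5/\zeta.\tag{14}$$

Let $\xi=\xi_1+\xi_2+\xi_3$, where the $\xi_a$ are combinations of the rows present from the three blocks, oldest block first. If there are only two blocks, put $\xi_3=0$. For $a=2,3$ let $\Pi_a$ be the orthogonal projection on the span of the directions used so far in the corresponding block.

By (C1) and (C2), $\|\Pi_a\xi_a\|\ge\zeta\|\xi_a\|$. Directions are orthogonal to older rows which are still present, so $\Pi_3\xi=\Pi_3\xi_3$ and $\Pi_2\xi_1=0$. The directions of the second and third blocks were simultaneously present as plain rows at the start of the second, so $\Pi_2\Pi_3=0$. Together with (C1) and (C), this gives $\|\Pi_2\xi_3\|\le\zeta\|\xi_3\|$. We obtain in turn

$$\|\xi_3\|\le\|\xi\|/\zeta,\qquad\|\xi_2\|\le2\|\xi\|/\zeta,\qquad\|\xi_1\|\le4\|\xi\|/\zeta .$$

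The rows of one block are orthogonal and have length at least $1$. The plain rows are unit vectors and satisfy (A). Hence $\|D^{-1}\|\le\sqrt{21}/\zeta$, which proves (14).

*Step* III: *The total progress.* Write $p=x_j-x_{j+1}$. For an accelerating step,

$$x_j'p=\sigma_j\sum_i\|c_i\|v_i^2,\qquad\sigma_j\le1 .$$

The Cauchy-Schwarz inequality gives

$$(w'p)^2\le B_j\,x_j'p,\qquad\text{where }B_j=\sum_i\frac{(w'c_i)^2}{\|c_i\|}.\tag{15}$$

Before regular step $n-1$, the vector $\Lambda w=\Lambda e_n$ is a row of $D$, so $B_j\le1/\Lambda$. Afterwards $B_j\le125n\zeta$ by (13) and (14).

The regular steps before step $n-1$ are null. In every later regular step $\|p\|^2\le2x_j'p$, since $Q$ does not increase. By (13), the inequality in (15) then holds with $50\zeta^2\le125n\zeta$ in place of $B_j$.

Every step lowers $Q$ by at least $\delta\,x_j'p$. The sum of the numbers $x_j'p$ is therefore at most $1/(2\delta)$. Initially $w'x_0=1$, and each change of $w$ alters $w'x$ by at most $2\zeta$. Summing (15) by the Cauchy-Schwarz inequality, we get

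$$\|x_j\|\ge w'x_j\ge1-2\zeta j-\Big(\frac{j_0/\Lambda+125\,n\zeta j}{2\delta}\Big)^{1/2}.$$

For the stated $j$, both terms of the numerator are at most $\delta/16$, and $2\zeta j<0.001$. Thus $\|x_j\|>0.74$. In particular the points remain nonzero, and the model run is defined throughout. ∎

We do not claim that the exponent $n/7$ is sharp.

**7. A Modified Algorithm.** The lower bounds use the fact that rows are discarded in order of age. We now change this rule. Start with an orthogonal matrix $D_0$. If $g_j\ne0$, iteration $j$ consists of three steps.

*Step* I. Compute the multipliers $u_i=c_i'g_j$, and choose $r$ such that $|u_r|$ is largest.

*Step* II. Obtain $x_{j+1}$ by minimizing $F$ on the line through $x_j$ parallel to $c_r$.

*Step* III. Replace row $r$ by $y_j'/\|y_j\|$.

Every direction is still orthogonal to the other $n-1$ rows. The rule differs from the choice of the largest directional derivative in [11] and [1] in that $u_i$ is not divided by $\|c_i\|$. Its analysis balances poor steps against the growth of a determinant, as is done for the BFGS method in [2].

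THEOREM 4. *Let Assumption* I *hold.*

(a) *The modified algorithm satisfies*

$$\Delta_N\le\exp\Big(-\frac{\omega^2N}{\kappa n^2}\Big)\Delta_0 .$$

(b) *If it does not terminate, then $\|x_{j+n}-z\|=o(\|x_j-z\|)$. If in addition $G$ is Lipschitz continuous near $z$, then $\|x_{j+n}-z\|=O(\|x_j-z\|^2)$.*

*Proof.* (a) Let $\ell_j$ be the length of the column used in iteration $j$. By (1),

$$\frac{|\det D_{j+1}|}{|\det D_j|}=\frac{|c_r'y_j|}{\|y_j\|}\ge\omega\ell_j .$$

The rows $d_i$ are unit vectors, so $|\det D_N|\le1$ and $\prod_{j<N}\omega\ell_j\le1$. The inequality of the arithmetic and geometric means gives $\sum_{j<N}\ell_j^{-2}\ge N\omega^2$.

From $g_j=\sum_iu_id_i$ we get $|u_r|\ge\|g_j\|/n$. Therefore

$$\Delta_j-\Delta_{j+1}\ge\frac{u_r^2}{2\eta\ell_j^2}\ge\frac{\Delta_j}{\kappa n^2\ell_j^2},$$

and (a) follows.

(b) Let

$$\rho_j=\sup\{\|G(x)-G(z)\|:\;F(x)\le F(x_j)\}.$$

By (a), $\rho_j\to0$. In the Lipschitz case $\rho_j=O(\|x_j-z\|)$.

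Let $k>j$ be the first iteration which replaces a row created at some iteration $h\ge j$. Then $k\le j+n$. Denote the unit search directions by $s_l$. For $h<l<k$ we have $y_h's_l=0$. Comparing the mean Hessians of steps $h$ and $l$ with the symmetric matrix $G(z)$, we obtain

$$|s_h'y_l|\le2\rho_j\|y_l\|/\mu .$$

Since $s_h'g_{h+1}=0$, it follows that $s_h'g_k=O(\rho_j\|x_j-z\|)$.

Now multiply $g_k=\sum_iu_id_i$ by $s_h$. The rows older than that of iteration $h$ contribute nothing. The row of iteration $h$ carries the largest multiplier $u_r$. By (1),

$$|s_h'g_k|\ge(\omega-2n\rho_j/\mu)\,|u_r| .$$

Hence $\|g_k\|\le n|u_r|=O(\rho_j\|x_j-z\|)$. Finally $\Delta_{j+n}\le\Delta_k$, so

$$\|x_{j+n}-z\|\le\|g_k\|/\mu=O(\rho_j\|x_j-z\|).\qquad∎$$
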